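\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\saol}{\mathrm{SAOL}^{\cB}}

\begin{document}

\title{Strong Adaptivity Without a Covering Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{Strongly Adaptive Online Learner} of Daniely, Gonen and Shalev-Shwartz turns a low-regret algorithm into one with low regret on every time interval. We give a short proof of their theorem, for the same algorithm and with the same constants. The geometric covering lemma and the summation over the cover are not needed, because the regret bound serves as its own induction hypothesis.
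\end{abstract}

\section{Introduction}
A learner can have an excellent record over a year and still do badly for a whole week after its environment changes. Strong adaptivity rules this out. It asks that on each time interval the learner do almost as well as an algorithm built for that interval alone.

Daniely, Gonen and Shalev-Shwartz \cite{DGS} obtained this property by a black-box reduction, the Strongly Adaptive Online Learner (SAOL). It runs copies of a given algorithm on dyadic blocks of time and weights their advice. The usual analysis has three steps. It bounds the regret on a block, proves that every interval can be partitioned into blocks whose lengths grow and then shrink geometrically, and sums the bounds over this partition.

We replace the last two steps by one inequality. Take a power of two $m$ with $2m\le|I|<4m$, and cut the interval $I$ at the multiples of $m$. This leaves a head shorter than $m$ and at most four other pieces, each of which begins with a fresh copy of the black box. The bound of \cite{DGS} grows enough between lengths $m$ and $2m$ to pay for those four pieces, and induction pays for the head.

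\subsection{Problem setting}
We use the model of \cite{DGS}. In round $t$ the learner sees a context and picks a decision $x_t\in D$, while the environment simultaneously picks a loss $\ell_t:D\to[0,1]$ from a given family. Both choices are then revealed. The learner is not told the horizon. A learning problem $\cP$ also specifies a set $\cW$ of strategies, where $w\in\cW$ plays $x_t(w)$. The regret of an algorithm $\cA$ on an interval $I=[q,s]=\{q,\dots,s\}$ is
\[
R_\cA(I)=\E\Big[\sum_{t\in I}\ell_t(x_t)-\inf_{w\in\cW}\sum_{t\in I}\ell_t(x_t(w))\Big].
\]
Clearly $R_\cA(I)\le|I|$. Regret is also \emph{subadditive}: if $I$ is cut into pieces, then $R_\cA(I)$ is at most the sum of the regrets on the pieces, since an infimum of a sum is at least the sum of the infima.

Let $R_\cP(T)$ be the minimax regret on $[1,T]$. A regret bound is \emph{low} if it is $O(\poly(\log T)R_\cP(T))$. An algorithm is \emph{strongly adaptive} if its regret on every $I\subseteq[1,T]$ is $O(\poly(\log T)R_\cP(|I|))$ in every environment.

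\subsection{Our Results}
Let $C>0$ and $\alpha\in(0,1)$, and let the black box $\cB$ satisfy
\begin{equation}\label{eq:box}
R_\cB([1,T])\le C\,T^\alpha
\end{equation}
for every $T$ and every environment. As in \cite{DGS}, this guarantee applies to a copy of $\cB$ launched at any round, with time counted from the launch. We prove Theorem~1 of \cite{DGS}.

\begin{theorem}\label{thm:main}
~
\begin{enumerate}
\item On every interval $I=[q,s]$,
\[
R_{\saol}(I)\le\frac{4}{2^\alpha-1}\,C|I|^\alpha+40\ln(s+1)\sqrt{|I|}.
\]
\item Consequently, if $\alpha\ge\frac12$ and the regret bound \eqref{eq:box} of $\cB$ is low, then $\saol$ is strongly adaptive.
\item In round $t$, $\saol$ performs $\lceil\log_2(t+1)\rceil$ iterations of $\cB$.
\end{enumerate}
\end{theorem}

Since $\ln\le\log_2$, part~1 gives the original bound in either base. Part~2 makes explicit that the low regret of $\cB$ refers to the bound \eqref{eq:box}, which is how it follows from part~1 in \cite{DGS}. The count in part~3 is the one computed in \cite[Section~2]{DGS}; their statement omits the rounding.

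The full proof is in Section~\ref{sec:proof} and relies on no outside result. Section~\ref{sec:more} shows that it also works when the blocks are not nested, and that with other learning rates it gives the sharper order $\sqrt{|I|\log s}$ of \cite{JOWW}.

\subsection{Related Work}
The bound on a single block is a known argument, and we claim no novelty for it. The weighting comes from Blum and Mansour \cite{BM} and from the Prod algorithm \cite{CMS}. Our Lemma~\ref{lem:prefix} is Lemmas~1 and~2 of \cite{DGS} stopped at an arbitrary round, written with the constant potential of Gaillard, Stoltz and van Erven \cite[Theorem~1]{GSE}.

The simplification is in the passage from blocks to intervals. In \cite{DGS} this rests on a covering lemma (their Lemma~5), derived from five properties of dyadic intervals by two inductions. The coin-betting analysis \cite{JOWW} and the textbook treatment \cite[Lemma~14.10]{Orabona} also go through that lemma. The shortest route we know uses the maximal dyadic subintervals of $I$; see \cite[Appendix~A.3]{MZhang} and \cite[Lemma~D.1]{Aggarwal} for recent instances. There one shows that these subintervals cover $I$, that nesting makes them disjoint, and that at most two have any given length, and then one sums a geometric series for each term of the bound. Our induction needs none of these steps. It looks at one block length at a time, and its only combinatorial input is that any $m$ consecutive integers contain exactly one multiple of $m$.

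The closest precedent is due to Hazan and Seshadhri \cite{HS}, from whom we borrow the idea of inducting on the length of the interval; see also \cite{LH}. Their induction is for a different algorithm and depends on a separate lemma about which experts survive a pruning rule. Using the guarantee of a copy before its lifetime ends is also an existing idea \cite{HS,GLL,ZLZ}. What we add is the cut at the multiples of a single $m$. It lets these ideas apply to SAOL as it stands, with no structural lemma and no loss in the constants.

\section{From Standard Regret to Interval Regret}
We first recall SAOL, writing its weights in closed form.

\medskip\noindent{\bf The blocks.} A \emph{block} is an interval $J=[im,(i+1)m-1]$ with $m\in\{1,2,4,\dots\}$ and $i\ge1$. Thus a block of length $m$ starts at every positive multiple of $m$. On each block $J$ a fresh copy $\cB_J$ of $\cB$ is run, and it proposes $x_t(J)$ in round $t\in J$. A \emph{prefix} of $J$ is a subinterval with the same first round, possibly $J$ itself.

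\medskip\noindent{\bf The weights.} Let $\hat\ell_t$ be the loss of SAOL in round $t$. Put $r_t(J)=\hat\ell_t-\ell_t(x_t(J))$ for $t\in J$, and $r_t(J)=0$ otherwise. Define
\[
\eta_J=\min\Big\{\frac12,\frac1{\sqrt{|J|}}\Big\},\qquad
z_t(J)=\prod_{u=1}^{t}\bigl(1+\eta_J\,r_u(J)\bigr).
\]
Then $z_0(J)=1$, and $z_t(J)>0$ because $|r_u(J)|\le1$.

\begin{algorithm}[h]
\caption{$\saol$ \cite{DGS}}
\begin{algorithmic}
\FOR{$t=1,2,\dots$}
\STATE Draw a block $J\ni t$ with probability $p_t(J)$ proportional to $\eta_J\,z_{t-1}(J)$
\STATE Play $x_t=x_t(J)$ and observe $\ell_t$
\STATE For each block $K\ni t$, pass $\ell_t$ to $\cB_K$ and compute $z_t(K)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

One may take $\hat\ell_t$ to be the realized loss $\ell_t(x_t)$ or its mean $\sum_{J\ni t}p_t(J)\ell_t(x_t(J))$. In both cases $\sum_{J\ni t}p_t(J)r_t(J)$ has mean zero over the draw of round $t$, which affects neither $\ell_t$ nor the current weights and proposals. Hence
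\begin{equation}\label{eq:balance}
\E\sum_{J}\bigl(z_t(J)-z_{t-1}(J)\bigr)=\E\sum_{J\ni t}\eta_J\,z_{t-1}(J)\,r_t(J)=0.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Fix $s\ge1$ and write $R$ for $R_{\saol}$.

\begin{lemma}\label{lem:prefix}
If $P\subseteq[1,s]$ is a prefix of a block $J$ of length $m$, then
\[
R(P)\le f(m):=Cm^\alpha+4\ln(s+1)\sqrt m.
\]
\end{lemma}

\begin{proof}
Let $b$ be the last round of $P$. The number of blocks that start by round $b$ is $\sum_{k\ge0}\lfloor b/2^k\rfloor\le2s$. Each has $z_0=1$, and by \eqref{eq:balance} the expected sum of their values $z_t$ is constant for $t\le b$. The values are positive, so $\E z_b(J)\le2s$. Jensen's inequality and the bound\footnote{The function $\ln(1+x)-x+x^2$ vanishes at $0$, and its derivative $x(1+2x)/(1+x)$ has the sign of $x$ for $x>-1/2$.} $x-x^2\le\ln(1+x)$ for $x\ge-\frac12$ give
\begin{equation}\label{eq:prod}
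\eta_J\,\E\sum_{t\in P}r_t(J)-\eta_J^2\,m\;\le\;\E\ln z_b(J)\;\le\;\ln(2s).
\end{equation}
Since $\frac1{2\sqrt m}\le\eta_J\le\frac1{\sqrt m}$ and $4s\le(s+1)^2$,
\[
\E\sum_{t\in P}r_t(J)\le\bigl(1+2\ln(2s)\bigr)\sqrt m\le2\ln(4s)\sqrt m\le4\ln(s+1)\sqrt m.
\]
Now $R(P)$ equals the left side plus the regret of $\cB_J$ on $P$, which is at most $Cm^\alpha$ by \eqref{eq:box}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Phi(n)=\frac{4}{2^\alpha-1}Cn^\alpha+40\ln(s+1)\sqrt n$ be the claimed bound. Since $\sqrt2\ge1.4$,
\[
\Phi(2m)-\Phi(m)=4Cm^\alpha+40(\sqrt2-1)\ln(s+1)\sqrt m\ge4f(m).
\]
We show that $R(I)\le\Phi(|I|)$ for all intervals $I\subseteq[1,s]$, by induction on $|I|$. If $|I|\le1$, then $R(I)\le|I|\le\Phi(|I|)$. Otherwise let $m$ be the power of two with $2m\le|I|<4m$, and cut $I$ just before each multiple of $m$ that it contains. There are at most four such multiples, and the piece starting at each is a prefix of a block of length $m$. The remaining head of $I$, possibly empty, contains no multiple of $m$ and so is shorter than $m$. By subadditivity, the induction hypothesis and Lemma~\ref{lem:prefix},
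\[
R(I)\le\Phi(m)+4f(m)\le\Phi(2m)\le\Phi(|I|).
\]
This proves part~1.

If $\alpha\ge\frac12$ and $I\subseteq[1,T]$, part~1 gives $R(I)=O(\ln(T+1)\,|I|^\alpha)$. This is $O(\poly(\log T)R_\cP(|I|))$ when \eqref{eq:box} is low, which proves part~2.

Finally, round $t$ lies in exactly one block of each length $2^k\le t$ and in no other block. That makes $\lfloor\log_2t\rfloor+1=\lceil\log_2(t+1)\rceil$ blocks, each costing one iteration of $\cB$ and one weight update. This proves part~3.
\end{proof}

\section{The Blocks Need Not Be Nested}\label{sec:more}
The induction never relates blocks of different lengths, so each length may have its own offset. We record this together with a choice of learning rates that gives the order of regret obtained in \cite{JOWW} by coin betting. This section is not needed for Theorem~\ref{thm:main}.

\begin{theorem}
For each power of two $m$, fix any integer $o_m$ with $m/2\le o_m\le m$, and let the blocks of length $m$ start at $o_m,o_m+m,o_m+2m,\dots$. For a block $J$ with first round $a$, put $\lambda_J=\ln(12a)$ and $\eta_J=\min\{1/2,\sqrt{\lambda_J/|J|}\}$. With these blocks and rates, SAOL runs at most $\log_2t+2$ copies of $\cB$ in round $t$, and on every $I=[q,s]$,
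\[
R(I)\le\frac{4}{2^\alpha-1}\,C|I|^\alpha+20\sqrt{|I|\ln(12s)}.
\]
\end{theorem}

\begin{proof}
The $i$th block of length $m$ starts no earlier than $im/2$. So only lengths $m\le2t$ are present in round $t$, and at most $\sum_{k\ge0}2b/2^k=4b$ blocks start by round $b$.

Let $P=[a,b]\subseteq[1,s]$ be a prefix of a block $J$ of length $m$. Then $b<a+m\le3a$, so \eqref{eq:prod} holds with $\lambda_J$ in place of $\ln(2s)$. If $m\ge4\lambda_J$, then $\eta_J=\sqrt{\lambda_J/m}$ and we get $\E\sum_{t\in P}r_t(J)\le2\sqrt{m\lambda_J}$. If $m<4\lambda_J$, the same bound holds because the sum is at most $m$. Thus Lemma~\ref{lem:prefix} holds with $f(m)=Cm^\alpha+2\sqrt{m\ln(12s)}$.

Since $20(\sqrt2-1)\ge8$, the new bound $\Phi$ again satisfies $\Phi(2m)-\Phi(m)\ge4f(m)$, and $\Phi(1)\ge1$. Any $m$ consecutive rounds contain exactly one start of a block of length $m$. The induction of Section~\ref{sec:proof} therefore applies, with the cuts made at these starts.
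\end{proof}

\end{document}
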